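\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MC}{maxcut}

\title{Maximizing the Jeffreys-Penalized Likelihood:\\ A Sharp Threshold for Firth's Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firth's estimator is a standard replacement for maximum likelihood in logistic regression. It maximizes $F(\beta)=\ell(\beta)+0.5\log\det H(\beta)$ over $\beta\in\R^d$, where $\ell$ is the log-likelihood and $H$ is the Fisher information. A maximizer is known to exist. However, $F$ is not concave, which has left open when the maximizer is unique and whether it can be computed efficiently. We show that both questions have the same sharp threshold in terms of $v(\beta)=\max_i x_i^\top H(\beta)^{-1}x_i$, the largest estimated variance of a fitted logit. If some stationary point has $v\le 2$, then it is the unique global maximizer, and it can be computed in polynomial time. When $v\le\tau<2$, an iteration with capped leverage scores reaches accuracy $\epsilon$ in $O(\log(d/\epsilon)/(2-\tau))$ rounds. For every fixed $\tau>2$, even if all stationary points have $v\le\tau$, there can be $2^{\Omega(d)}$ global maximizers, and maximizing $F$ within an additive error $c_\tau d$ is NP-hard. Gaussian designs with bounded signal strength fall on the tractable side once the sample size exceeds a constant multiple of $d$.
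\end{abstract}

\section{Introduction}

Firth's estimator \cite{f93} is among the most widely used alternatives to maximum likelihood in logistic regression. It removes the leading term of the bias, and it stays finite when the two classes are separated \cite{hs02,kf21}. It extends the add-$1/2$ rule of Krichevsky and Trofimov \cite{kt81} to models with features, and its applications range from genome-wide association studies \cite{m21} to few-shot classification \cite{gsfw22}. We begin with its definition.

\begin{definition}[Firth's estimator \cite{f93}]\label{def:firth}
Let $X\in\R^{n\times d}$ have rank $d$ and rows $x_i^\top$, and let $y\in\{0,1\}^n$. Let $\phi(u):=\log(1+e^u)$, $p:=\phi'$ and $w:=\phi''=p(1-p)$. We define
\begin{align*}
\ell(\beta):=\sum_{i=1}^n\big(y_ix_i^\top\beta-\phi(x_i^\top\beta)\big),\qquad
H(\beta):=\sum_{i=1}^n w(x_i^\top\beta)\,x_ix_i^\top .
\end{align*}
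A Firth estimate is a global maximizer of $F(\beta):=\ell(\beta)+0.5\log\det H(\beta)$.
\end{definition}

The penalty is the logarithm of the Jeffreys prior. Its gradient is governed by leverage scores that depend on the unknown parameter.

\begin{definition}[Logit variance and leverage score]\label{def:variance}
We define
\begin{align*}
v_i(\beta):=x_i^\top H(\beta)^{-1}x_i,\qquad v(\beta):=\max_{i\in[n]}v_i(\beta),\qquad h_i(\beta):=w(x_i^\top\beta)\,v_i(\beta).
\end{align*}
\end{definition}

Here $v_i$ is the usual squared standard error of the fitted logit $x_i^\top\beta$. It is invariant under invertible linear maps of the features. The $h_i$ are the leverage scores of the matrix with rows $w(x_i^\top\beta)^{1/2}x_i^\top$. By Jacobi's formula,
\begin{align}\label{eq:score}
\nabla F(\beta)=\sum_{i=1}^n\Big(y_i-p(x_i^\top\beta)+h_i(\beta)\big(0.5-p(x_i^\top\beta)\big)\Big)x_i .
\end{align}
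We call a zero of $\nabla F$ a \emph{root}, and a root with $v(\beta)\le\tau$ a \emph{$\tau$-root}.

Kosmidis and Firth \cite{kf21} and Ogawa and Tomo \cite{ot23} established that a finite Firth estimate exists. In this paper, we ask when it is unique, and we determine the complexity of the following problem.

\begin{definition}[Firth estimation problem]\label{def:problem}
Fix $\tau>0$. Given data $(X,y)$ that have a $\tau$-root, and a tolerance $\eta>0$, find $\beta\in\R^d$ with $F(\beta)\ge\max F-\eta$.
\end{definition}

There are three reasons to study these questions. First, the available algorithms search for a root, and since $F$ is not concave, a root need not be a maximizer. Second, penalized likelihood ratio tests and profile intervals \cite{hs02} are defined through the maximum value of $F$. Third, the estimator is now used when $d$ is proportional to $n$ \cite{kz23}, where fixed-dimensional asymptotics no longer make the penalty negligible.

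\begin{theorem}[Informal version of our main result (Theorem~\ref{thm:main})]\label{thm:informal}
Uniqueness and tractability both have their threshold at $\tau=2$.
\begin{itemize}
\item For $\tau\le2$, a $\tau$-root is the unique global maximizer of $F$. It can be computed to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. For $\tau<2$, Algorithm~\ref{alg:main} needs $O(\log(d/\epsilon)/(2-\tau))$ rounds.
\item For every $\tau>2$, there is $c>0$ such that maximizing $F$ within an additive error $cd$ is NP-hard, and $F$ can have $2^{\Omega(d)}$ global maximizers. This holds even if every root is a $\tau$-root.
\end{itemize}
\end{theorem}

The first part gives a simple test: a root is globally optimal if no fitted logit has standard error above $\sqrt2$. We also show that such a root exists with high probability for a broad class of random designs with $n\ge Cd$ (Theorem~\ref{thm:random}).

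The closest earlier work is \cite{kf21,ot23}, which treats finiteness, existence and shrinkage. In addition, \cite{kf21} computes roots by repeated logistic fits to adjusted responses. We know of no earlier global optimality certificate, polynomial-time guarantee or hardness result for this estimator with general designs. Our algorithm also uses repeated fits, but it computes the leverage scores from a covariance matrix whose logit variances are capped at $\tau$. For $\tau\le2$, the cap turns $F$ into a concave upper bound that is exact at a $\tau$-root. Above $2$, a symmetric group of observations with no positive label creates two competing optima, and we use such groups to encode maximum cut.

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews related work, and Section~\ref{sec:prelim} collects basic facts. Section~\ref{sec:gradient} defines the relaxation and computes its derivatives. Section~\ref{sec:concave} proves concavity and the optimality certificate. Section~\ref{sec:smooth} proves smoothness relative to the logistic loss. Section~\ref{sec:method} analyzes the iteration, and Section~\ref{sec:hard} constructs the hard instances. Section~\ref{sec:main} states and proves the main result, and Section~\ref{sec:conclusion} concludes.

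\paragraph{Notation.}
We write $[n]$ for $\{1,\dots,n\}$ and $e_j$ for a standard basis vector. The symbol $\preceq$ denotes the semidefinite order, and $\|\theta\|_M:=(\theta^\top M\theta)^{1/2}$. When $\beta$ is clear, $u_i:=x_i^\top\beta$, $p_i:=p(u_i)$ and $w_i:=w(u_i)$. The data are \emph{separated} if some $\theta\ne0$ has $(2y_i-1)x_i^\top\theta\ge0$ for all $i$. This happens exactly when $\ell$ has no maximizer \cite{aa84}.

\section{Related Work}\label{sec:related}

\paragraph{Firth's estimator.}
Heinze and Schemper \cite{hs02} advocated the estimator as a remedy for separation. Chen, Ibrahim and Kim \cite{cik08} studied the Jeffreys prior in binomial regression, and Kosmidis and Firth \cite{kf10} gave a quasi-Fisher scoring iteration for adjusted score equations. When $d$ is proportional to $n$, maximum likelihood is biased \cite{sc19}, and \cite{kz23} studied Firth's estimator in this regime by simulation. The conjugate penalty of \cite{ra22,sk23} gives a concave objective, but it defines a different estimator.

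\paragraph{Log-determinant optimization.}
Replacing a log-determinant by its tangent is a standard device in sparse Bayesian learning and variational inference \cite{wn07,ns09}. The convexity of the log-determinant in logarithmic row weights is central to Barthe's work \cite{b98}. Our cap has the form of the constraint in the dual of $D$-optimal design \cite{kw60}, and imposing it is a determinant maximization problem \cite{vbw98}. Our convergence proof uses the Bregman gradient argument of \cite{bbt17,lfn18}, and the comparison of logistic Hessians from \cite{b10}.

\paragraph{Nonconvex penalized estimation.}
For sparsity-inducing penalties, both hardness results \cite{cgw17} and guarantees for stationary points \cite{lw15} are known. Those penalties are fixed, coordinatewise functions. The Jeffreys penalty couples all coordinates and depends on the design. A reduction therefore cannot choose the loss and the penalty independently.

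\section{Preliminary}\label{sec:prelim}

The first fact follows from $w(u)=1/(2+2\cosh u)$ by direct calculation.

\begin{fact}\label{fac:logistic}
For all $u,a\in\R$, we have
\begin{itemize}
\item $w'=w(1-2p)$, $w''=w(1-6w)$ and $\log w(u)=u-2\phi(u)$,
\item $0<w(u)\le1/(4+u^2)$,
\item $e^{-|a|}w(u)\le w(u+a)\le e^{|a|}w(u)$.
\end{itemize}
\end{fact}

\begin{fact}\label{fac:logdet}
Let $M\succ0$ and $K\succeq0$ be $d\times d$ matrices. Then, we have
\begin{itemize}
\item Part 1. $\log\det M=\min_{\Sigma\succ0}\{\tr(M\Sigma)-\log\det\Sigma-d\}$, and the only minimizer is $M^{-1}$.
\item Part 2. The function $a\mapsto\log\det(K+\sum_ie^{a_i}x_ix_i^\top)$ is convex on $\R^n$.
\item Part 3 \cite{kf21,ot23}. $F$ attains its maximum.
\end{itemize}
\end{fact}
\begin{proof}
For Part 1, apply $\log s\le s-1$ to the eigenvalues of $M\Sigma$. For Part 2, the Cauchy--Binet formula writes the determinant as a polynomial in the $e^{a_i}$ with nonnegative coefficients. Its logarithm is thus a log-sum-exp of affine functions. For Part 3, the same formula gives $\det H(\beta)=\sum_{|S|=d}\det(X_S)^2\prod_{i\in S}w_i$. Each term tends to $0$ as $\|\beta\|_2\to\infty$. Since $\ell\le0$, we get $F\to-\infty$.
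\end{proof}

We measure progress by the Bregman divergence of $-\ell$.

\begin{definition}\label{def:bregman}
For $\beta,\beta'\in\R^d$, let $u_i:=x_i^\top\beta$ and $u_i':=x_i^\top\beta'$. We define
\begin{align*}
D_i(\beta',\beta):=\phi(u_i')-\phi(u_i)-p(u_i)(u_i'-u_i)\ge0,\qquad D(\beta',\beta):=\sum_{i=1}^nD_i(\beta',\beta).
\end{align*}
\end{definition}

\section{Gradient and Hessian Computation}\label{sec:gradient}

In this section, we make the inverse information matrix a separate variable. Throughout Sections~\ref{sec:gradient}--\ref{sec:method}, we fix $\tau\in(0,2]$.

\begin{definition}[Capped relaxation]\label{def:relax}
We define
\begin{align*}
\Phi(\beta,\Sigma):= &~ \ell(\beta)+0.5\big(\tr(H(\beta)\Sigma)-\log\det\Sigma-d\big),\\
\cC_\tau:= &~ \{\Sigma\succ0 : x_i^\top\Sigma x_i\le\tau\text{ for all }i\in[n]\},\\
U(\beta):= &~ \min_{\Sigma\in\cC_\tau}\Phi(\beta,\Sigma).
\end{align*}
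We write $\Sigma(\beta)$ for the minimizer. The capped leverage scores and the capped gradient are
\begin{align*}
\wt h_i(\beta):=w_i\,x_i^\top\Sigma(\beta)x_i\in[0,\tau/4],\qquad
g(\beta):=\sum_{i=1}^n\big(y_i-p_i+\wt h_i(\beta)(0.5-p_i)\big)x_i .
\end{align*}
\end{definition}

The minimizer exists and is unique, since $\Phi(\beta,\cdot)$ is strictly convex and tends to $+\infty$ when an eigenvalue of $\Sigma$ tends to $0$ or $\infty$. By Part 1 of Fact~\ref{fac:logdet}, $F\le U$ everywhere, and
\begin{align}\label{eq:exact}
v(\beta)\le\tau\quad\Longrightarrow\quad\Sigma(\beta)=H(\beta)^{-1},\quad U(\beta)=F(\beta),\quad g(\beta)=\nabla F(\beta).
\end{align}

\begin{lemma}\label{lem:derivatives}
Let $\Sigma\succ0$ and $s_i:=x_i^\top\Sigma x_i$. Then, we have
\begin{itemize}
\item Part 1. $\nabla_\beta\Phi(\beta,\Sigma)=\sum_i(y_i-p_i+s_iw_i(0.5-p_i))x_i$. At $\Sigma=\Sigma(\beta)$, this equals $g(\beta)$.
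\item Part 2. $-\nabla^2_\beta\Phi(\beta,\Sigma)=\sum_iw_i(1-0.5s_i+3s_iw_i)x_ix_i^\top$.
\end{itemize}
\end{lemma}
\begin{proof}
Up to terms that do not depend on $\beta$, we have $\Phi=\sum_i(y_iu_i-\phi(u_i)+0.5s_iw(u_i))$. Both parts follow from the formulas for $w'$ and $w''$ in Fact~\ref{fac:logistic}.
\end{proof}

\section{Hessian is Negative Definite}\label{sec:concave}

The threshold $2$ comes from the factor $1-0.5s_i$ in the Hessian.

\begin{lemma}\label{lem:concave}
For all $\Sigma\in\cC_\tau$ and $\beta\in\R^d$, we have
\begin{itemize}
\item Part 1. $-\nabla^2_\beta\Phi(\beta,\Sigma)\succeq(1-\tau/2)H(\beta)$.
\item Part 2. $-\nabla^2_\beta\Phi(\beta,\Sigma)\succeq4\sum_iw_i^2x_ix_i^\top\succ0$.
\end{itemize}
In particular, $\Phi(\cdot,\Sigma)$ is strictly concave and $U$ is concave.
\end{lemma}
\begin{proof}
Consider the factor $1-0.5s_i+3s_iw_i$ in Lemma~\ref{lem:derivatives}. It is at least $1-\tau/2$. It is also affine in $s_i\in[0,2]$, so it is at least $\min\{1,6w_i\}\ge4w_i$. Finally, $U$ is a pointwise minimum of concave functions.
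\end{proof}

\begin{lemma}[Global optimality certificate]\label{lem:certificate}
Let $\beta^*$ be a $\tau$-root. Then, we have
\begin{itemize}
\item Part 1. $\beta^*$ is the unique global maximizer of both $F$ and $U$.
\item Part 2. $\ell$ has a maximizer $\beta_{\rm ml}$, and $D(\beta^*,\beta_{\rm ml})\le d/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Sigma^*:=H(\beta^*)^{-1}\in\cC_\tau$. By Eq.~\eqref{eq:exact} and Lemma~\ref{lem:derivatives}, $\beta^*$ is a stationary point of $\Phi(\cdot,\Sigma^*)$.

{\bf Proof of Part 1.}
For $\beta\ne\beta^*$, we have
\begin{align*}
F(\beta)\le U(\beta)\le\Phi(\beta,\Sigma^*)<\Phi(\beta^*,\Sigma^*)=U(\beta^*)=F(\beta^*),
\end{align*}
where the second step uses $\Sigma^*\in\cC_\tau$, the third step uses strict concavity (Lemma~\ref{lem:concave}), and the last two steps use Eq.~\eqref{eq:exact}.

{\bf Proof of Part 2.}
Since $\beta^*$ maximizes $\Phi(\cdot,\Sigma^*)$, every $\beta$ satisfies
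\begin{align*}
\ell(\beta)\le\ell(\beta)+0.5\tr(H(\beta)\Sigma^*)\le\ell(\beta^*)+d/2 .
\end{align*}
The middle expression is strictly concave and has a maximizer, so it tends to $-\infty$ as $\|\beta\|_2\to\infty$. Hence $\beta_{\rm ml}$ exists. From $\nabla\ell(\beta_{\rm ml})=0$, we get $D(\beta^*,\beta_{\rm ml})=\ell(\beta_{\rm ml})-\ell(\beta^*)\le d/2$.
\end{proof}

\section{Relaxation is Relatively Smooth}\label{sec:smooth}

We now compare the curvature of $U$ with that of $\ell$ on all of $\R^d$. The constants depend only on $\tau$.

\begin{lemma}\label{lem:smooth}
Let $L:=1+\tau/4$. Let $\beta,\beta'\in\R^d$ and $\Delta:=\beta'-\beta$. Then, we have
\begin{itemize}
\item Part 1. $U(\beta')\le U(\beta)+g(\beta)^\top\Delta-(1-\tau/2)D(\beta',\beta)$.
\item Part 2. $U(\beta')\ge U(\beta)+g(\beta)^\top\Delta-L\,D(\beta',\beta)$.
\item Part 3. If $v(\beta)\le\tau$, then Part 2 also holds with $F$ in place of $U$.
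\end{itemize}
\end{lemma}
\begin{proof}
We write $\Sigma:=\Sigma(\beta)$ and $\wt h_i:=\wt h_i(\beta)$.

{\bf Proof of Part 1.}
By Lemma~\ref{lem:concave}, $\Phi(\cdot,\Sigma)-(1-\tau/2)\ell$ is concave. Bound it at $\beta'$ by its tangent at $\beta$, and use $U(\beta')\le\Phi(\beta',\Sigma)$.

{\bf Proof of Part 2.}
The caps in $\cC_\tau$ are linear constraints. The KKT conditions therefore give $\lambda_1,\dots,\lambda_n\ge0$ with
\begin{align}\label{eq:kkt}
\Sigma^{-1}=H(\beta)+K,\qquad K:=\sum_i\lambda_ix_ix_i^\top,\qquad\tr(K\Sigma)=\tau\sum_i\lambda_i .
\end{align}
Every $\Sigma'\in\cC_\tau$ satisfies $\tr(K\Sigma')\le\tr(K\Sigma)$. Hence
\begin{align*}
\Phi(\beta',\Sigma')
\ge &~ \ell(\beta')+0.5\big(\tr((H(\beta')+K)\Sigma')-\log\det\Sigma'-d\big)-0.5\tr(K\Sigma)\\
\ge &~ \ell(\beta')+0.5\log\det(H(\beta')+K)-0.5\tr(K\Sigma),
\end{align*}
where the second step uses Part 1 of Fact~\ref{fac:logdet}. Both steps are equalities at $(\beta',\Sigma')=(\beta,\Sigma)$. Therefore,
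\begin{align*}
U(\beta')-U(\beta)
\ge &~ \ell(\beta')-\ell(\beta)+0.5\log\frac{\det(H(\beta')+K)}{\det(H(\beta)+K)}\\
\ge &~ \ell(\beta')-\ell(\beta)+0.5\sum_i\wt h_i\log\frac{w(u_i')}{w(u_i)}\\
= &~ g(\beta)^\top\Delta-\sum_i(1+\wt h_i)D_i(\beta',\beta)\\
\ge &~ g(\beta)^\top\Delta-L\,D(\beta',\beta).
\end{align*}
The second step is the tangent inequality for the function in Part 2 of Fact~\ref{fac:logdet}, whose partial derivatives at $a_i=\log w_i$ are the $\wt h_i$. The third step uses $\log w(u)=u-2\phi(u)$, and the last step uses $\wt h_i\le\tau/4$.

{\bf Proof of Part 3.}
Here $K=0$, so the right side of the first line above equals $F(\beta')-F(\beta)$.
\end{proof}

\section{Capped Leverage Score Method}\label{sec:method}

A Bregman gradient step on $U$ is an ordinary logistic regression with fractional responses.

\begin{definition}[Capped update]\label{def:update}
Given $\beta_t$, we evaluate $p_i$ and $\wt h_i$ at $\beta_t$, and we define
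\begin{align*}
\wt y_i:=\frac{y_i+0.5\wt h_i+(\tau/4-\wt h_i)p_i}{1+\tau/4},\qquad
\beta_{t+1}:=\arg\max_\beta\sum_{i=1}^n\big(\wt y_ix_i^\top\beta-\phi(x_i^\top\beta)\big).
\end{align*}
\end{definition}

Each $\wt y_i$ is a convex combination of $y_i$, $0.5$ and $p_i$, with positive total weight on the last two. Thus $\wt y_i\in(0,1)$, and $\beta_{t+1}$ exists and is unique.

We first relate the different measures of error.

\begin{lemma}\label{lem:local}
Let $\beta^*$ be a $\tau$-root, let $\beta\in\R^d$, and let $r:=\|\beta-\beta^*\|_{H(\beta^*)}$. Then, we have
\begin{itemize}
\item Part 1. $D(\beta^*,\beta)\ge\min\{r,1\}^2/9$.
\item Part 2. If $r\le1$, then $D(\beta^*,\beta)\le3r^2$ and $F(\beta^*)-F(\beta)\le4r^2$.
\item Part 3. $U(\beta^*)-U(\beta)\ge\min\{r,1\}^2/(17n)$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume $r>0$. Let $\Delta:=\beta-\beta^*$, $a_i:=x_i^\top\Delta$ and $w_i^*:=w(x_i^\top\beta^*)$. By Cauchy--Schwarz, $|a_i|\le v_i(\beta^*)^{1/2}r\le\sqrt2r$. By Fact~\ref{fac:logistic}, the function $q(s):=\Delta^\top H(\beta^*+s\Delta)\Delta$ satisfies
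\begin{align*}
r^2e^{-\sqrt2rs}\le q(s)\le r^2e^{\sqrt2rs}\qquad\text{for } s\ge0.
\end{align*}
Taylor's formula gives $D(\beta^*,\beta)=\int_0^1sq(s)\,\mathrm ds$ and $D(\beta,\beta^*)=\int_0^1(1-s)q(s)\,\mathrm ds$.

{\bf Proof of Part 1.}
We have $D(\beta^*,\beta)\ge\int_0^rse^{-\sqrt2s}\,\mathrm ds\ge0.5e^{-\sqrt2}\min\{r,1\}^2$, and $2e^{\sqrt2}<9$.

{\bf Proof of Part 2.}
Both divergences are at most $0.5e^{\sqrt2}r^2\le2.1r^2$. By Part 3 of Lemma~\ref{lem:smooth} and $g(\beta^*)=0$, we have $F(\beta^*)-F(\beta)\le1.5D(\beta,\beta^*)$.

{\bf Proof of Part 3.}
Let $r\le1$ and $\Sigma^*:=H(\beta^*)^{-1}$. Then,
\begin{align*}
U(\beta^*)-U(\beta)
\ge &~ \Phi(\beta^*,\Sigma^*)-\Phi(\beta,\Sigma^*)\\
\ge &~ 2e^{-2\sqrt2}\sum_i(w_i^*)^2a_i^2\\
\ge &~ 2e^{-2\sqrt2}\,\frac{(\sum_iw_i^*a_i^2)^2}{\sum_ia_i^2}\\
\ge &~ \frac{r^2}{17n},
\end{align*}
where the second step uses Taylor's formula, Part 2 of Lemma~\ref{lem:concave} and Fact~\ref{fac:logistic}, the third step is Cauchy--Schwarz, and the last step uses $\sum_iw_i^*a_i^2=r^2$, $\sum_ia_i^2\le2nr^2$ and $e^{2\sqrt2}<17$. If $r>1$, then $U(\beta)\le U(\beta^*+\Delta/r)$, because $U$ is concave and maximal at $\beta^*$. The case $r=1$ then applies.
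\end{proof}

\begin{lemma}[Global contraction]\label{lem:shrink}
Let $\beta^*$ be a $\tau$-root. Let $\beta_0:=\beta_{\rm ml}$, let $\beta_t$ follow Definition~\ref{def:update}, and let $\delta_t:=D(\beta^*,\beta_t)$. Then $\delta_0\le d/2$, and for all $t\ge0$,
\begin{align*}
\delta_{t+1}\le\min\Big\{\frac{3\tau}{4+\tau},\ 1-\frac1{80nd}\Big\}\cdot\delta_t .
\end{align*}
\end{lemma}
\begin{proof}
The bound on $\delta_0$ is Part 2 of Lemma~\ref{lem:certificate}. The optimality condition for $\beta_{t+1}$ reads $g(\beta_t)=L(\nabla\ell(\beta_t)-\nabla\ell(\beta_{t+1}))$. Expanding Definition~\ref{def:bregman}, we obtain
\begin{align*}
g(\beta_t)^\top(\beta^*-\beta_{t+1})=L\big(\delta_t-\delta_{t+1}-D(\beta_{t+1},\beta_t)\big).
\end{align*}
We apply Lemma~\ref{lem:smooth} at $\beta=\beta_t$, using Part 1 for $\beta'=\beta^*$ and Part 2 for $\beta'=\beta_{t+1}$. This gives
\begin{align}\label{eq:descent}
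U(\beta^*)-U(\beta_{t+1})
\le &~ g(\beta_t)^\top(\beta^*-\beta_{t+1})-(1-\tau/2)\delta_t+L\,D(\beta_{t+1},\beta_t)\notag\\
= &~ (3\tau/4)\delta_t-L\delta_{t+1}.
\end{align}
The left side is nonnegative by Lemma~\ref{lem:certificate}, which proves the first rate. Since $3\tau/4\le L$, we also get $\delta_t\le d/2$ for all $t$.

By Parts 2 and 3 of Lemma~\ref{lem:local}, the left side of Eq.~\eqref{eq:descent} is at least
\begin{align*}
\frac{\min\{\delta_{t+1}/3,\,1\}}{17n}\ge\frac{\delta_{t+1}}{51nd}.
\end{align*}
Using $3\tau/4\le L\le1.5$, we get $(1+1/(77nd))\delta_{t+1}\le\delta_t$. This implies the second rate.
\end{proof}

\section{Hardness Above the Threshold}\label{sec:hard}

In this section, we fix $\tau>2$ and turn a graph into a data set.

\begin{definition}[Hard instance]\label{def:instance}
Fix $\mu_0$ with $\max\{1/(2\tau),1/8\}<\mu_0<1/4$, and let $\kappa:=1/4-\mu_0$. Fix an integer $B\ge100$ with
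\begin{align}\label{eq:B}
\big(2\mu_0(1-10/B)\big)^{-1/2}+4B^{-1/2}<\sqrt\tau .
\end{align}
Let $N$ be a large integer, and let $M:=\lceil N/\mu_0\rceil$. For a graph $G=([k],E)$ of maximum degree at most $3$, we set $d:=k+1$ and use the following rows in $\R\times\R^k$.
\begin{itemize}
\item Baseline rows: $kBM$ copies of $(1,0)$. Exactly $kB$ of them have label $1$.
\item Vertex rows: for each $j\in[k]$, $N$ copies each of $(1,e_j)$ and $(1,-e_j)$, with label $0$.
\item Edge rows: for each $\{j,l\}\in E$, one copy each of $(1,\pm(e_j+e_l)/2)$, with label $0$.
\end{itemize}
We write the parameter as $\beta=(\alpha,z)\in\R\times\R^k$, and we let $\mu:=Ne^\alpha$.
\end{definition}

The design has full rank, and the data are not separated. Indeed, the baseline rows force the first coordinate of a separating direction to vanish, and the vertex rows then force the others to vanish.

The idea is as follows. The baseline rows keep $\mu$ near $\mu_0$. For large $N$, vertex $j$ contributes about $0.5\log s_j-s_j$ to $F$, where $s_j\approx2\mu\cosh z_j$ is its information. This contribution is largest at $s_j=1/2$, where the logit variance $1/s_j$ equals $2$. Since $2\mu_0<1/2$, two opposite values of $z_j$ attain it. The edge rows reward opposite signs at their endpoints. Appendix~\ref{app:hard} makes this precise.

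\begin{lemma}[Informal version of Lemma~\ref{lem:roots}]
For large $N$, every root of the hard instance is a $\tau$-root.
\end{lemma}

\begin{lemma}[Informal version of Lemma~\ref{lem:value}]
Up to a known offset and an arbitrarily small multiple of $k/N$, the maximum of $F$ equals $(\kappa/N)\MC(G)$.
\end{lemma}

We reduce from the following problem.

\begin{fact}[\cite{bk99}]\label{fac:maxcut}
There is a constant $\epsilon_0>0$ for which the following is NP-hard. Given a graph $G$ with $k$ vertices and maximum degree at most $3$, and a rational $q\in[0,3k/2]$, distinguish $\MC(G)\ge q+\epsilon_0k$ from $\MC(G)\le q$.
\end{fact}

\section{Main Result}\label{sec:main}

We now state the algorithm and prove both sides of the threshold.

\begin{algorithm}[!ht]
\caption{Firth's estimator by capped leverage scores.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{CappedFirth}{$X,\ y,\ \tau\in(0,2],\ \epsilon$} \Comment{Theorem~\ref{thm:main}}
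\State $\beta_0\gets\arg\max_\beta\ell(\beta)$ \Comment{Exists by Lemma~\ref{lem:certificate}}
\State $T\gets\lceil\min\{3/(2-\tau),\,80nd\}\cdot\log(5d/\epsilon^2)\rceil$
\For{$t=0\to T-1$}
\State $\Sigma\gets\arg\min_{\Sigma\in\cC_\tau}\{\tr(H(\beta_t)\Sigma)-\log\det\Sigma\}$ \Comment{$H(\beta_t)^{-1}$ if $v(\beta_t)\le\tau$}
\State $p_i\gets p(x_i^\top\beta_t)$ and $\wt h_i\gets p_i(1-p_i)\,x_i^\top\Sigma x_i$, for all $i\in[n]$
\State $\wt y_i\gets(y_i+0.5\wt h_i+(\tau/4-\wt h_i)p_i)/(1+\tau/4)$, for all $i\in[n]$
\State $\beta_{t+1}\gets$ the logistic regression fit to $(X,\wt y)$ \Comment{Definition~\ref{def:update}}
\EndFor
\State \Return $\beta_T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $\tau\in(0,2]$ and $\epsilon\in(0,1/2)$. Suppose that $(X,y)$ has a $\tau$-root $\beta^*$. Then:
\begin{itemize}
\item Part 1. $\beta^*$ is the unique global maximizer of $F$.
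\item Part 2. Algorithm~\ref{alg:main}, with its convex subproblems solved exactly, runs for $T=O(\min\{(2-\tau)^{-1},nd\}\log(d/\epsilon))$ rounds and outputs $\wt\beta$ with
\begin{align}\label{eq:goal}
\|\wt\beta-\beta^*\|_{H(\beta^*)}\le\epsilon\qquad\text{and}\qquad F(\wt\beta)\ge\max F-4\epsilon^2 .
\end{align}
\item Part 3. For rational $X$, a point satisfying Eq.~\eqref{eq:goal} can be computed deterministically, in time polynomial in the bit size of $X$ and $\log(1/\epsilon)$.
\end{itemize}
Let instead $\tau>2$. There are $c,C>0$, depending only on $\tau$, for which the following holds. Consider the data sets that are not separated, have $n\le Cd$, have all entries of $X$ in $\{0,\pm\frac12,\pm1\}$, and whose roots are all $\tau$-roots. Then:
\begin{itemize}
\item Part 4. On these data sets, it is NP-hard to find $\beta$ with $F(\beta)\ge\max F-cd$.
\item Part 5. For every large $d$, one of these data sets has at least $2^{(d-1)/2}$ global maximizers.
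\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of Part 1.} This is Part 1 of Lemma~\ref{lem:certificate}.

{\bf Proof of Part 2.}
We have $3\tau/(4+\tau)\le1-(2-\tau)/3$. Lemma~\ref{lem:shrink} and the choice of $T$ give $\delta_T\le\epsilon^2/10$. Parts 1 and 2 of Lemma~\ref{lem:local} then give Eq.~\eqref{eq:goal}.

{\bf Proof of Part 3.} This is Lemma~\ref{lem:poly}, which applies the ellipsoid method to $U$.

{\bf Proof of Part 4.}
Let $\eta:=\kappa\epsilon_0/8$. Fix $N$ large enough for Lemmas~\ref{lem:roots} and~\ref{lem:value}, and let $c:=\eta/N$. Given $(G,q)$ as in Fact~\ref{fac:maxcut}, we build the instance of Definition~\ref{def:instance}. It has $n=O(d)$ rows, and by Lemma~\ref{lem:roots} it belongs to the stated class. We may assume that $k$ is large, since small graphs can be solved by enumeration.

Let $F_0$ be the offset in Lemma~\ref{lem:value}. It is a linear combination of $k$ and $|E|$ whose coefficients depend only on $\tau$. Using fixed rational approximations of the constants, we compute a rational $q'$ within $ck$ of $F_0+\kappa q/N+2ck$. By Lemma~\ref{lem:value},
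\begin{align*}
\MC(G)\le q\ \Longrightarrow &~ \max F\le q',\\
\MC(G)\ge q+\epsilon_0k\ \Longrightarrow &~ \max F\ge q'+4ck\ge q'+2cd .
\end{align*}
Suppose that a rational $\beta$ satisfies $F(\beta)\ge\max F-cd$. Then $F(\beta)\le q'$ in the first case, and $F(\beta)\ge q'+cd$ in the second. The number
\begin{align*}
e^{2F(\beta)}=\det H(\beta)\prod_{i=1}^np((2y_i-1)u_i)^2
\end{align*}
can be computed within $2^{-b}$ in time polynomial in $b$ and the bit sizes of $X$ and $\beta$. Since $|q'|=O(k)$, taking $b=O(k)$ distinguishes the two cases.

{\bf Proof of Part 5.}
Take the graph with no edges. Changing the sign of one $z_j$ exchanges the logits of the two groups of rows of vertex $j$, and it conjugates $H$ by a diagonal sign matrix. So it preserves $F$. By Lemma~\ref{lem:value}, a maximizer has at least $k/2$ nonzero coordinates $z_j$. Changing their signs gives at least $2^{k/2}$ maximizers.
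\end{proof}

\begin{remark}[Separated data]\label{rem:separated}
By Part 2 of Lemma~\ref{lem:certificate}, every root of a separated data set has $v>2$. Hardness also holds for such data, for every $\tau>2$. Add a coordinate $z_{k+1}$ to the hard instance, together with $N$ rows $(1,e_{k+1})$ with label $0$. In the variables $(\alpha,z,\alpha+z_{k+1})$, the matrix $H$ is block diagonal, and $F$ is the old objective plus a function of the last variable. That function has a single root, at fitted probability $1/(2N+2)$. The logit variance there is $4(N+1)^2/(N(2N+1))$, which is at most $\tau$ for large $N$.
\end{remark}

Our last theorem shows that the tractable side contains the usual random designs at a sample size linear in $d$.

\begin{theorem}[Random designs, see Lemma~\ref{lem:random} for a more general version]\label{thm:random}
Let $x_i\sim\mathcal N(0,\Gamma)$ with $\Gamma\succ0$, and let $\Pr[y_i=1\mid x_i]=p(x_i^\top\beta^\circ)$, independently over $i$. Suppose that $\|\beta^\circ\|_\Gamma\le b$. There is $C$, depending only on $b$, such that if $n\ge C(d+\log(1/\delta))$, then a $1$-root exists with probability at least $1-\delta$. In that case, Firth's estimate is unique, and Algorithm~\ref{alg:main} with $\tau=1$ computes it to accuracy $\epsilon$ in $O(\log(d/\epsilon))$ rounds.
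\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We located the exact bound on the logit variance under which Firth's estimator is guaranteed to be unique and, unless $\mathrm P=\mathrm{NP}$, the exact bound under which it can always be computed in polynomial time. Both bounds equal $2$. Up to this value, the estimator solves a concave program. Beyond it, the penalized likelihood can encode maximum cut. The certificate and the concave program extend to softmax regression (Appendix~\ref{app:softmax}).

Our results concern global maximizers. We do not exclude additional roots with $v>2$ in the tractable regime, and we do not determine the complexity of finding an arbitrary root to high precision. The hardness result is a worst-case statement, so it leaves open the complexity for random separated data.

\newpage
\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:poly} proves the bound on bit complexity. Appendix~\ref{app:hard} analyzes the hard instance. Appendix~\ref{app:random} treats random designs, and Appendix~\ref{app:softmax} treats softmax regression.

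\section{Running Time is Polynomial}\label{app:poly}

The following is the ellipsoid method with a weak membership oracle, applied to a truncated epigraph.

\begin{fact}[Section 4.3 of \cite{gls88}]\label{fac:ellipsoid}
Let $\mathcal K\subset\R^m$ be a convex body with a polynomial-time membership test. Suppose that it lies between the balls of radii $1/R$ and $R$ around a given rational point. Let $f:\mathcal K\to\R$ be convex and $R$-Lipschitz, and suppose that $f$ can be evaluated at rational points to $b$ bits in time polynomial in $b$ and the input size. Then a point of $\mathcal K$ with $f\le\min_{\mathcal K}f+\eta$ can be found in time polynomial in the input size, $m$, $\log R$ and $\log(1/\eta)$.
\end{fact}

\begin{lemma}\label{lem:poly}
If the following conditions hold
\begin{itemize}
\item $X$ is rational, and $\epsilon\in(0,1/2)$.
\item $(X,y)$ has a $2$-root $\beta^*$.
\end{itemize}
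Then a point satisfying Eq.~\eqref{eq:goal} can be computed in time polynomial in the bit size of $X$ and $\log(1/\epsilon)$.
\end{lemma}
\begin{proof}
We use the relaxation with $\tau=2$. Let $V:=(X^\top X)^{-1}$. The logarithms of its eigenvalues are polynomially bounded in the bit size of $X$.

{\bf Evaluating $U$.}
By Eq.~\eqref{eq:kkt}, $2\sum_i\lambda_i=\tr(K\Sigma(\beta))\le d$. Thus $\Sigma(\beta)^{-1}\preceq(1/4+d/2)X^\top X$, and $\Sigma(\beta)$ belongs to
\begin{align*}
\mathcal K:=\{\Sigma\in\cC_2:\Sigma\succeq V/(2d)\}.
\end{align*}
Since $x_i^\top Vx_i\le1$, this body contains every $\Sigma$ with $V/2\preceq\Sigma\preceq2V$. Each of its elements has $\tr(V^{-1}\Sigma)\le2n$, and hence $\Sigma\preceq2nV$. On $\mathcal K$, the gradient $0.5(H(\beta)-\Sigma^{-1})$ of $\Phi(\beta,\cdot)$ has spectral norm $O(d\|X\|^2)$. Therefore Fact~\ref{fac:ellipsoid} evaluates $U(\beta)$ to any number of bits in polynomial time.

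{\bf Maximizing $U$.}
By Fact~\ref{fac:logistic}, $w(u)u^2\le1$, so $\|\beta^*\|^2_{H(\beta^*)}\le n$. It follows that $|x_i^\top\beta^*|\le\sqrt{2n}$ for all $i$. So $\beta^*$ lies in the rational polytope $\{\beta:\|X\beta\|_\infty\le2n\}$. By Lemma~\ref{lem:smooth}, $g$ is a supergradient of the concave function $U$, and $\|g\|_2\le2\sum_i\|x_i\|_2$. We apply Fact~\ref{fac:ellipsoid} to $-U$ on this polytope, with $\eta=\epsilon^2/(17n)$. Parts 3 and 2 of Lemma~\ref{lem:local} give Eq.~\eqref{eq:goal}.
\end{proof}

\section{Analysis of the Hard Instance}\label{app:hard}

Section~\ref{sub:roots} confines all roots to a box. Section~\ref{sub:expand} expands $F$ on this box, and Section~\ref{sub:value} estimates its maximum.

Throughout, the instance is that of Definition~\ref{def:instance}. Constants in $O(\cdot)$ may depend on $\tau$, $\mu_0$ and $B$, but not on $N$, $k$ or $G$. We define
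\begin{align*}
Q:=[0.1,1]\times[-5,5],\qquad\Omega:=\{(\alpha,z):(\mu,z_j)\in Q\text{ for all }j\in[k]\},
\end{align*}
and $s_j:=N(w(\alpha+z_j)+w(\alpha-z_j))$. Uniformly over $(\mu,a)\in Q$, we have
\begin{align}\label{eq:poisson}
N\phi(\alpha+a)=\mu e^a+O(1/N),\qquad Nw(\alpha+a)=\mu e^a+O(1/N).
\end{align}
Note that $4N\le M\le8N$. So on $\Omega$, for large $N$, the total weight $W:=kBMw(\alpha)$ of the baseline rows satisfies $W\ge kB/3$.

\subsection{Location of the Roots}\label{sub:roots}

\begin{lemma}\label{lem:roots}
If the following conditions hold
\begin{itemize}
\item $N$ is large enough in terms of $\tau$, $\mu_0$ and $B$.
\item $\beta=(\alpha,z)$ is a root.
\end{itemize}
Then, we have
\begin{itemize}
\item Part 1. $\beta\in\Omega$ and $\mu\ge(1-10/B)N/M$.
\item Part 2. $v(\beta)\le\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Let $Z:=\|z\|_\infty$ and $\pi:=Np(\alpha)$. Since $F(\alpha,z)=F(\alpha,-z)$, we may assume that $z_j=Z$ for some $j$.

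The rows with a nonzero entry in coordinate $z_j$ have label $0$, and they span a space of dimension at most $5$. Their leverage scores form the diagonal of a principal submatrix of a projection. This submatrix has rank at most $5$ and eigenvalues at most $1$, so the scores sum to at most $5$. The $z_j$-coordinate of Eq.~\eqref{eq:score} therefore gives
\begin{align*}
N\big(p(\alpha+Z)-p(\alpha-Z)\big)+\frac12\sum_{l:\{j,l\}\in E}\Big(p\Big(\alpha+\frac{Z+z_l}2\Big)-p\Big(\alpha-\frac{Z+z_l}2\Big)\Big)\le\frac52 .
\end{align*}
Every term of the sum is nonnegative, because $Z+z_l\ge0$. Hence
\begin{align}\label{eq:top}
Np(\alpha+Z)\le\pi+5/2 .
\end{align}

Since $\sum_ih_i=d$, the $\alpha$-coordinate of Eq.~\eqref{eq:score} gives $|\sum_ip_i-kB|\le d/2\le k$. The baseline rows contribute $kBM\pi/N$ to $\sum_ip_i$. Thus $\pi\le(1+1/B)N/M\le1/2$.

There are at most $3kN$ other rows, and each has logit at most $\alpha+Z$. By Eq.~\eqref{eq:top}, they contribute at most $9k$. Thus
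\begin{align*}
\pi\ge(1-10/B)N/M\ge0.1 .
\end{align*}
Finally, $e^u=p(u)/(1-p(u))$. For $N\ge6$, this gives $\pi\le\mu\le1$, and with Eq.~\eqref{eq:top} it gives $\mu e^Z\le6$. So $Z\le\log60<5$.

{\bf Proof of Part 2.}
Let $\theta=(a,\xi)$ satisfy $\theta^\top H(\beta)\theta\le1$. The baseline rows give $|a|\le W^{-1/2}\le\sqrt{3/B}$. The rows of vertex $j$ give $s_j(|\xi_j|-|a|)^2\le1$. Every row therefore satisfies
\begin{align*}
|x_i^\top\theta|\le|a|+\|\xi\|_\infty\le(\min_js_j)^{-1/2}+4B^{-1/2}.
\end{align*}
The maximum of the left side over $\theta$ is $v_i(\beta)^{1/2}$. By Eq.~\eqref{eq:poisson} and Part 1,
\begin{align*}
s_j\ge2\mu-O(1/N)\ge2\mu_0(1-10/B)-O(1/N).
\end{align*}
The claim now follows from the strict inequality in Eq.~\eqref{eq:B}.
\end{proof}

\subsection{Expansion of the Objective}\label{sub:expand}

\begin{definition}\label{def:fN}
For $(\mu,a),(\mu,a')\in Q$ and $\alpha=\log(\mu/N)$, we define
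\begin{align*}
f_N(\mu,a):= &~ B(\log\mu-M\phi(\alpha))-N(\phi(\alpha+a)+\phi(\alpha-a))+0.5\log\big(Nw(\alpha+a)+Nw(\alpha-a)\big),\\
\psi(\mu,a,a'):= &~ \cosh\Big(\frac{a+a'}2\Big)\Big(2\mu-\frac1{8\cosh a}-\frac1{8\cosh a'}\Big).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:expand}
For large $N$ and $k\ge2$, uniformly over $\beta\in\Omega$, we have
\begin{align*}
F(\beta)=-kB\log N+\sum_{j=1}^kf_N(\mu,z_j)-\frac1N\sum_{\{j,l\}\in E}\psi(\mu,z_j,z_l)+O(k/N^2+\log k).
\end{align*}
\end{lemma}
\begin{proof}
Let $J$ be the $k\times k$ block of $H(\beta)$ that corresponds to $z$. By the Schur complement formula,
\begin{align*}
\det H(\beta)=\det J\cdot\min_{\xi\in\R^k}\|(1,\xi)\|_{H(\beta)}^2 .
\end{align*}
The minimum is at least $W\ge kB/3$. Taking $\xi=0$ shows that it is at most $\sum_iw_i=O(k)$. So its logarithm is $O(\log k)$.

Let $S:=\diag(s_1,\dots,s_k)$, and let $\omega_{jl}$ be the total weight of the two rows of the edge $\{j,l\}$. Then,
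\begin{align*}
J=S+\frac14\sum_{\{j,l\}\in E}\omega_{jl}(e_j+e_l)(e_j+e_l)^\top .
\end{align*}
By Eq.~\eqref{eq:poisson}, we have
\begin{align*}
s_j=2\mu\cosh z_j+O(1/N)\ge0.1,\qquad\omega_{jl}=\frac{2\mu}N\cosh\Big(\frac{z_j+z_l}2\Big)+O(1/N^2).
\end{align*}
The degrees are at most $3$, so all eigenvalues of $S^{-1/2}(J-S)S^{-1/2}$ lie in $[0,O(1/N)]$. Applying $\log(1+\lambda)=\lambda+O(\lambda^2)$ to them, we get
\begin{align*}
0.5\log\det J=0.5\sum_j\log s_j+\frac18\sum_{\{j,l\}\in E}\omega_{jl}\Big(\frac1{s_j}+\frac1{s_l}\Big)+O(k/N^2).
\end{align*}

The first sum on the right, added to the log-likelihood of the baseline and vertex rows, equals $-kB\log N+\sum_jf_N(\mu,z_j)$ exactly. By Eq.~\eqref{eq:poisson}, the two rows of the edge $\{j,l\}$ have log-likelihood $-\omega_{jl}+O(1/N^2)$. Adding the corresponding term of the second sum gives $-\psi(\mu,z_j,z_l)/N+O(1/N^2)$.
\end{proof}

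\subsection{Maximum of the Objective}\label{sub:value}

\begin{lemma}\label{lem:value}
If the following conditions hold
\begin{itemize}
\item $\eta>0$, $N$ is large enough in terms of $\eta$ and the fixed constants, and $k$ is large enough in terms of these and $N$.
\item $m_N:=\max_Qf_N$ and $F_0:=k(m_N-B\log N)-|E|/(4N)$.
\end{itemize}
Then, we have
\begin{itemize}
\item Part 1. $|\max F-F_0-(\kappa/N)\MC(G)|\le\eta k/N$.
\item Part 2. Every global maximizer has $z_j\ne0$ for at least $k/2$ indices $j$.
\end{itemize}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:poisson}, $f_N$ converges uniformly on $Q$ to
\begin{align*}
f(\mu,a):=B(\log\mu-\mu/\mu_0)+\big(0.5\log(2\mu\cosh a)-2\mu\cosh a\big).
\end{align*}
The first term is maximal only at $\mu=\mu_0$, and the second only at $2\mu\cosh a=1/2$. Define $z_\star>0$ by $\cosh z_\star=1/(4\mu_0)\in(1,2)$. The maximizers of $f$ are then exactly $(\mu_0,\pm z_\star)\in Q$. Substituting in Definition~\ref{def:fN}, for signs $\sigma,\sigma'\in\{\pm1\}$, we get
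\begin{align}\label{eq:ideal}
\psi(\mu_0,\sigma z_\star,\sigma'z_\star)=\mu_0\cosh\Big(\frac{(\sigma+\sigma')z_\star}2\Big)=\frac14-\kappa\cdot{\bf1}[\sigma\ne\sigma'].
\end{align}

Call $(\mu,a)\in Q$ \emph{good} if $|\mu-\mu_0|+\big||a|-z_\star\big|<\rho$, and \emph{bad} otherwise. We choose $\rho\in(0,z_\star)$ small enough that, whenever $(\mu,a)$ and $(\mu,a')$ are good, $\psi(\mu,a,a')$ is within $\eta/3$ of the value in Eq.~\eqref{eq:ideal} for the signs of $a$ and $a'$.

The bad set is compact and contains no maximizer of $f$. By uniform convergence, there is $\zeta>0$ such that $f_N\le m_N-\zeta$ on the bad set for all large $N$. Let $\Psi:=1+\max|\psi|$. We take $N\ge\max\{6\Psi,8\eta\}/\zeta$. We also take $N$, and then $k$, large enough that the error term in Lemma~\ref{lem:expand} is at most $\eta k/(2N)$ in absolute value.

{\bf Proof of Part 1.}
Let $(\mu_N,a_N)$ maximize $f_N$ on $Q$. This point is good, and $f_N$ is even in $a$. Set $\mu=\mu_N$ and $z_j=\pm a_N$, with signs given by a maximum cut. Lemma~\ref{lem:expand}, Eq.~\eqref{eq:ideal} and $|E|\le3k/2$ give
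\begin{align}\label{eq:lower}
\max F\ge F_0+(\kappa/N)\MC(G)-\eta k/N .
\end{align}

Conversely, let $\beta$ be any global maximizer. One exists by Fact~\ref{fac:logdet}, and it lies in $\Omega$ by Lemma~\ref{lem:roots}. Let $b$ be the number of $j$ for which $(\mu,z_j)$ is bad. The signs of the $z_j$ define a cut, where zero counts as positive. At most $3b$ edges have a bad endpoint, and on these edges $\psi$ differs from Eq.~\eqref{eq:ideal} by at most $\Psi$. Therefore,
\begin{align}\label{eq:upper}
\max F\le &~ F_0+(\kappa/N)\MC(G)+\eta k/N-b\zeta+3b\Psi/N\notag\\
\le &~ F_0+(\kappa/N)\MC(G)+\eta k/N-b\zeta/2,
\end{align}
where the first step uses Lemma~\ref{lem:expand}, and the second step uses $N\ge6\Psi/\zeta$.

{\bf Proof of Part 2.}
Comparing Eq.~\eqref{eq:lower} and Eq.~\eqref{eq:upper} gives $b\le4\eta k/(\zeta N)\le k/2$. Every good point has $z_j\ne0$, since $\rho<z_\star$.
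\end{proof}

\section{Random Designs}\label{app:random}

We first give a deterministic condition under which a $\tau$-root exists.

\begin{lemma}\label{lem:exists}
If the following conditions hold
\begin{itemize}
\item $\tau\in(0,2]$, and $\ell(\beta)\to-\infty$ as $\|\beta\|_2\to\infty$.
\item $v(\beta)\le\tau$ for every $\beta$ with $\ell(\beta)\ge\max\ell-d/2$.
\end{itemize}
Then a $\tau$-root exists.
\end{lemma}
\begin{proof}
Fix any $\Sigma_0\in\cC_\tau$. Since $w\le1/4$, the function $\Phi(\cdot,\Sigma_0)$ exceeds $\ell$ by at most a constant, and so does $U$. As $U$ is finite and concave, it is continuous, so it has a maximizer $\bar\beta$.

The divergence $D(\beta',\bar\beta)$ is of second order in $\beta'-\bar\beta$. Part 2 of Lemma~\ref{lem:smooth} therefore forces $g(\bar\beta)=0$. By Lemmas~\ref{lem:derivatives} and~\ref{lem:concave}, $\bar\beta$ maximizes $\Phi(\cdot,\Sigma(\bar\beta))$. Hence, for every $\beta$,
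\begin{align*}
\ell(\beta)\le\ell(\beta)+0.5\tr(H(\beta)\Sigma(\bar\beta))\le\ell(\bar\beta)+0.5\tr(H(\bar\beta)\Sigma(\bar\beta))\le\ell(\bar\beta)+d/2,
\end{align*}
where the last step uses Eq.~\eqref{eq:kkt}. By assumption, $v(\bar\beta)\le\tau$. Then Eq.~\eqref{eq:exact} gives $\nabla F(\bar\beta)=g(\bar\beta)=0$.
\end{proof}

The next lemma does not require the logistic model to be correct.

\begin{lemma}[General version of Theorem~\ref{thm:random}]\label{lem:random}
For every $\gamma\in(0,1)$, there is $C\ge1$ with the following property. If the following conditions hold
\begin{itemize}
\item The $(x_i,y_i)$ are independent copies of $(x,y)$, and $\E[xx^\top]\preceq I_d$.
\item $\Pr[(2y-1)x^\top\theta\le-\gamma]\ge\gamma$ for every unit vector $\theta$.
\item $n\ge C(d+\log(1/\delta))$.
\end{itemize}
Then, with probability at least $1-\delta-\Pr[\max_i\|x_i\|_2^2>n/C]$, the design has rank $d$ and a $1$-root exists.
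\end{lemma}
\begin{proof}
Let $R:=4/\gamma^2$ and $R':=2R/\sqrt\gamma$. For unit $\theta$ and $\|\beta\|_2\le R$, consider the set
\begin{align*}
\{(x,y):(2y-1)x^\top\theta\le-\gamma,\ |x^\top\beta|\le R'\}.
\end{align*}
By Chebyshev's inequality, its probability is at least $3\gamma/4$. These sets are intersections of three halfspaces in the variable $(2y-1)x$, so they form a class of VC dimension $O(d)$. By the VC inequality \cite{bbl05}, with probability at least $1-\delta$, all their empirical frequencies are within $O(\sqrt{(d+\log(1/\delta))/n})$ of their probabilities. For large $C$, each set then contains at least $\gamma n/2$ sample points. On this event, we have
\begin{align*}
-\ell(\beta)=\sum_i\phi(-(2y_i-1)x_i^\top\beta)\ge &~ 0.5\gamma^2n\|\beta\|_2&&\text{for all }\beta,\\
H(\beta)\succeq &~ 0.5\gamma^3w(R')\,n\,I_d&&\text{for }\|\beta\|_2\le R .
\end{align*}
In particular, $X$ has rank $d$ and $\ell\to-\infty$.

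If $\ell(\beta)\ge\max\ell-d/2$, then $-\ell(\beta)\le n\log2+d/2\le2n$, and so $\|\beta\|_2\le R$. Take $C\ge2/(\gamma^3w(R'))$. Every such $\beta$ then has $v(\beta)\le C\max_i\|x_i\|_2^2/n$. We conclude by Lemma~\ref{lem:exists} with $\tau=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Roots and logit variances are preserved under a linear change of variables, so we may assume $\Gamma=I_d$. For unit $\theta$, the event that $|x^\top\theta|\ge1/2$ and $|x^\top\beta^\circ|\le2b$ has probability at least $0.61-0.05>1/2$. On this event, each label has conditional probability at least $p(-2b)$. So Lemma~\ref{lem:random} applies with $\gamma=p(-2b)/2$.

The $\chi^2$ tail bound of \cite{lm00} and a union bound give $\max_i\|x_i\|_2^2\le2d+3\log(2n/\delta)$, with probability at least $1-\delta/2$. This is at most $n/C$ when $n\ge C'(d+\log(1/\delta))$ for a larger constant $C'$. We apply Lemma~\ref{lem:random} with $\delta/2$, and then Theorem~\ref{thm:main}.
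\end{proof}

\section{Softmax Regression}\label{app:softmax}

\begin{lemma}
If the following conditions hold
\begin{itemize}
\item Observation $i$ has feature vectors $x_{i,1},\dots,x_{i,m}\in\R^d$, and class $j$ has probability proportional to $\exp(x_{i,j}^\top\beta)$.
\item $\ell$ is the log-likelihood, $H:=-\nabla^2\ell\succ0$, and $F:=\ell+0.5\log\det H$.
\item $\cC$ is the set of $\Sigma\succ0$ with $\|x_{i,j}-x_{i,l}\|_\Sigma^2\le2$ for all $i,j,l$.
\item $\Phi$ is given by the formula in Definition~\ref{def:relax}, and $U:=\min_{\Sigma\in\cC}\Phi(\cdot,\Sigma)$.
\end{itemize}
Then $U$ is concave. Moreover, a root $\beta^*$ with $H(\beta^*)^{-1}\in\cC$ is the unique global maximizer of both $F$ and $U$.
\end{lemma}
\begin{proof}
Fix $\Sigma\in\cC$, $\beta\in\R^d$ and $\theta\ne0$. For each $i$, draw a class from the model at $\beta$, and let $\bar x_i$ be its feature vector minus the mean feature vector. Let $a_i:=\theta^\top\bar x_i$ and $\xi_i:=\Sigma^{1/2}\bar x_i$. The vector $\bar x_i$ is an average of differences $x_{i,j}-x_{i,l}$, so $\|\xi_i\|_2^2\le2$. We have
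\begin{align*}
\theta^\top\nabla_\beta^2\Phi(\beta,\Sigma)\theta
= &~ \sum_i\Big(-\E[a_i^2]+0.5\big(\E[a_i^2\|\xi_i\|_2^2]-\E[a_i^2]\,\E[\|\xi_i\|_2^2]-2\|\E[a_i\xi_i]\|_2^2\big)\Big)\\
\le &~ -0.5\sum_i\E[a_i^2]\,\E[\|\xi_i\|_2^2]\\
< &~ 0,
\end{align*}
where the first step holds because the derivatives of a log-partition function are cumulants, and the second step uses $\|\xi_i\|_2^2\le2$. For the last step, $\sum_i\E[a_i^2]=\theta^\top H(\beta)\theta>0$, and $\xi_i\ne0$ whenever $a_i\ne0$.

Thus $\Phi(\cdot,\Sigma)$ is strictly concave, and $U$ is concave. By Jacobi's formula, $\nabla_\beta\Phi(\beta^*,H(\beta^*)^{-1})=\nabla F(\beta^*)=0$. The chain of inequalities in Part 1 of Lemma~\ref{lem:certificate} now applies without change.
\end{proof}

\end{document}
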